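\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\im}{\operatorname{Im}}

\title{On Attack Detectability for Cyber-Physical Systems\\ without a Frame Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that run on separate clocks or lose packets need not have a common frame period. The lifted model with which Sun, Cho and Hwang characterized vulnerability to stealthy attacks is then unavailable. We extend their characterization to linear systems whose schedule takes finitely many values and is uniformly recurrent. Such a system is vulnerable if and only if a subspace inclusion fails or a time-varying zero dynamics has a nonnegative growth exponent. When the inclusion holds, we determine the worst impact over every horizon up to a constant factor. When the system is detectable, we bound the detection delay. Among recurrent sampling patterns, uniform recurrence is exactly what makes the criterion valid for all plants.

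The same two conditions decide detectability in probability for stationary ergodic schedules that either take finitely many values with algebraic entries, or are quasi-periodic and piecewise analytic. For arbitrary real entries the first of these statements is false. Finally, we consider a stable continuous-time plant with a square, generically nonsingular step response and a nontrivial severity output, sampled at an irrational multiple of the hold period with a uniformly random phase. It is detectable in probability if and only if the sensor is faster than the hold and a static-gain condition holds.
\end{abstract}

\noindent\textit{Key words:} cyber-physical systems; attack detectability; aperiodic sampling; geometric control theory; Lyapunov exponents.

\section{Introduction}

A cyber-physical system (CPS) is usually monitored by comparing its measurements with the predictions of a model. An attacker who knows the model may be able to keep the difference at the noise level while the physical state drifts away. Whether such a \emph{stealthy attack} can do unbounded damage depends on the plant, on the compromised channels, and on when each sensor is read \cite{PDB,TSSJ}.

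For linear time-invariant systems the question is settled. Sui et al.\ \cite{Sui} characterized vulnerability when the damage is measured on the whole state. Sun, Cho and Hwang \cite[Theorem 1]{SCH} allowed an arbitrary severity output. By lifting, their theorem covers multi-rate, delayed and nonuniform measurements, provided that the sampling pattern repeats with a \emph{frame period}. Related conditions for functional observers with unknown inputs appear in \cite{DE,Dar}, again for time-invariant systems. For sampled-data systems, Naghnaeian et al.\ \cite{NHV} removed unstable zeros by a large integer oversampling ratio, and suggested asynchronous sampling as a topic for further study. Kim et al.\ \cite{KPSE} constructed stealthy attacks at rational ratios, and Zamani et al.\ \cite{ZBA} studied the zeros of generic tall lifted systems. Time variation has been treated in particular settings, such as topology switching \cite{Mao}, intermittent authentication \cite{JP}, and observability under data losses \cite{JHK}. To our knowledge, the characterization of \cite{SCH} has not been extended to schedules without a period.

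Such schedules arise from independent clocks, jitter and packet loss, and they create three difficulties. The subspace recursions of geometric control need not stop within a bounded number of steps. There are no eigenvectors from which to build an attack in the marginally stable case. The matrices that must be inverted over long windows can also be arbitrarily close to singular. We show by examples that the first and third difficulties can invalidate the criterion.

In this paper, we remove the frame period for three classes of schedules.
\begin{enumerate}[(1)]
\item Theorem~\ref{thm:R} characterizes vulnerability, in the sense of \cite{SCH}, for every finite-valued uniformly recurrent schedule. It contains the criterion of \cite{SCH}. When no perfectly hidden attack affects the severity output, it also gives the exact order of the impact. For detectable systems it gives a guaranteed detection time, a point left open in \cite[Remark 5]{SCH}. Proposition~\ref{pr:sharpR} shows that the criterion fails, for some plant, on every other recurrent sampling pattern.
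\item Theorem~\ref{thm:E} characterizes a weaker property, detectability in probability. It applies to finite-valued ergodic schedules with algebraic entries, with no mixing assumption, and to piecewise analytic quasi-periodic schedules. Proposition~\ref{pr:sharpA} shows that the arithmetic assumption cannot be dropped.
\item Theorem~\ref{thm:I} evaluates this criterion for stable continuous-time plants with incommensurate hold and sampling periods and a random phase, under rank conditions on the step response. For a stable single-input single-output plant with nonzero static gain, every irrational oversampling ratio above $1$ gives detectability in probability, wherever the zeros of the plant lie.
\end{enumerate}

Several of our tools are known. The subspace recursions are classical \cite{TSH}, and time-varying zero dynamics are studied in \cite{BIW}. Our upper bound on the impact follows the projection argument of \cite{SCH}. The passage from bounded gain to exponential decay is in the tradition of \cite{Dat,And}, and its probabilistic counterpart for independent coefficients is due to Bougerol and Picard \cite{BP}. The idea of waiting until an irrational rotation returns to a window of extremal rank is used for Gabor frames by Belov, Kulikov and Lyubarskii \cite{BKL}; see also \cite{BK}.

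Section~\ref{sec:PF} gives the model and the definitions, and Section~\ref{sec:Pre} collects the lemmas. Section~\ref{sec:Det} treats uniformly recurrent schedules, and Section~\ref{sec:Ran} treats random and incommensurate ones. Examples and conclusions follow in Sections~\ref{sec:Ex} and~\ref{sec:Con}. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:PF}

We first describe the schedules that replace the periodic pattern, and then define detectability for them.

\subsection{System Model without a Frame Period}

The difference between the attacked and the nominal system is
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_ta_t,\qquad y_t=C_tx_t+D_ta_t,\qquad z_t=E_tx_t+F_ta_t .
\end{equation}
Here $x_t\in\R^n$ is the state deviation, $a_t\in\R^m$ is the attack, $y_t$ is the deviation seen by the monitor, and $z_t$ measures severity. Noise is added in Section~\ref{sec:noise}. Norms are Euclidean, $'$ denotes the transpose, and $\dagger$ denotes the pseudoinverse.

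We call $\sigma_t=(A_t,B_t,C_t,D_t,E_t,F_t)$, $t\in\Z$, the \emph{schedule}, and a finite block $\sigma_s\cdots\sigma_t$ a \emph{word}. A sensor that is not read at time $t$ contributes zero rows to $C_t$ and $D_t$. Bounded delays are absorbed into the state, and the attack mode may change with $t$. The lifted model of \cite{SCH} is a constant schedule. We consider three classes.
\begin{enumerate}
\item[(R)] \emph{Uniformly recurrent.} The schedule takes finitely many values, and each of its words occurs in every sufficiently long block.
\item[(A)] \emph{Algebraic ergodic.} The schedule is a stationary ergodic process with finitely many values, and all matrix entries are algebraic numbers.
\item[(Q)] \emph{Quasi-periodic.} Here $\sigma_t=f(\theta+t\alpha \bmod 1)$, where $\theta$ is uniform on $[0,1]^k$, the numbers $1,\alpha_1,\dots,\alpha_k$ are rationally independent, and $f$ is piecewise analytic. The last condition means that the cube is cut into finitely many convex polytopes, and inside each of them $f$ agrees with a function that is real analytic near the closed polytope.
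\end{enumerate}

Class (R) contains all periodic schedules. It also contains time-invariant plants whose $i$th sensor is read at the times $\lfloor\theta_i+jh_i\rfloor$, for arbitrary real $h_i\ge1$, provided that no $\theta_i+jh_i$ is an integer. Class (A) contains models with rational entries under Bernoulli or irreducible Markov losses, jitter and bounded delays. Class (Q) contains continuous-time plants with hold period $1$ and sampling periods $h_i$, when $1,1/h_1,\dots,1/h_k$ are rationally independent and the phases are independent and uniform.

\subsection{Attack Detectability}

For $s\le t$ and $0\le d\le\infty$, define the worst impact
\begin{equation}
\Gamma_d(s,t)=\sup\{\|z_t\| : x_s=0,\ \|y_j\|\le1\text{ for } s\le j\le t+d\}\in[0,\infty],
\end{equation}
and put $\Gamma=\Gamma_\infty$. The attacker knows the whole schedule, including its future. Since the attacker may stay idle, $\Gamma_d(s,t)$ does not decrease as $s$ decreases. We write $\Gamma_d(-\infty,t)$ for the limit.

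\begin{definition}[Detectability]\label{def:det}
The system is \textbf{detectable} if $\sup_{t\ge0}\Gamma(0,t)<\infty$, and \textbf{vulnerable} otherwise.
\end{definition}

By homogeneity this is \cite[Definition 1]{SCH}. For a random schedule it is often too demanding, because arbitrarily long unfavorable stretches eventually occur. We then use the following notion.

\begin{definition}[Detectability in probability]\label{def:prob}
A system with a stationary schedule is \textbf{detectable in probability} if for every $\varepsilon>0$ there is a $\delta$ such that $\Prob(\Gamma(0,t)>\delta)\le\varepsilon$ for all $t\ge0$.\footnote{For finite $d$, $\Gamma_d$ is semialgebraic in the matrices, hence measurable. The map $a\mapsto(z_t,y_s,y_{s+1},\dots)$ has a row-finite matrix, so its range is closed in the product topology. Compactness then gives $\Gamma=\inf_d\Gamma_d$.}
\end{definition}

The variables $\Gamma(0,t)$ and $\Gamma(-t,0)$ have the same law, so Definition~\ref{def:prob} is equivalent to $\Gamma(-\infty,0)<\infty$ almost surely (a.s.). For an ergodic schedule it implies that, a.s., the times at which some stealthy attack can exceed $\delta$ have upper density at most $\varepsilon$.

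\section{Preliminaries}\label{sec:Pre}

Starting from $\cC_t^0=\{0\}$ and $\cV^0_t=\cU^0_t=\R^n$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
\cC_{t+1}^{N+1}&=A_t\cC_t^N+\im B_t,\\
\cV_t^{N+1}&=\{x:\exists a,\ C_tx+D_ta=0,\ A_tx+B_ta\in\cV_{t+1}^N\},\\
\cU_t^{N+1}&=\{x:\exists a,\ C_tx+D_ta=0,\ E_tx+F_ta=0,\ A_tx+B_ta\in\cU_{t+1}^N\}.
\end{aligned}
\end{equation}
These subspaces are monotone in $N$, so they reach limits $\cC_t,\cV_t,\cU_t$. Let $\ell_t$ be the least $N\ge1$ at which all three limits are reached. The limits satisfy \eqref{eq:rec} without superscripts. Thus $\cC_t$ is the reachable subspace, $\cV_t$ consists of the states from which $y$ can be kept at zero forever, and $\cU_t$ consists of those from which both $y$ and $z$ can.

For $x\in\cV_t$, let $M_tx$ be the input of least norm that gives $y_t=0$ and leads into $\cV_{t+1}$. This is linear in $x$, and we put $M_t=0$ on $\cV_t^\perp$. Let $\cZ_t$ be the orthogonal complement of $\cC_t\cap\cU_t$ in $\cC_t\cap\cV_t$, and let $\Pi_t$ be the orthogonal projection onto $\cZ_t$. Define
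\begin{equation}
\Phi_t=\Pi_{t+1}(A_t+B_tM_t)\Pi_t,\qquad H_t=(E_t+F_tM_t)\Pi_t,\qquad \Phi(t,s)=\Phi_{t-1}\cdots\Phi_s,
\end{equation}
with $\Phi(s,s)=\Pi_s$. This is the part of the zero dynamics that the attacker can reach and that affects $z$. Its role depends on the inclusion
\begin{equation}\label{eq:P}
\ker D_t\cap B_t^{-1}\cV_{t+1}\ \subset\ \ker F_t\cap B_t^{-1}\cU_{t+1},
\end{equation}
where $B_t^{-1}$ denotes the preimage. Lemmas~\ref{lm:step}--\ref{lm:datko} make no assumption on the class of the schedule.

\begin{lemma}\label{lm:step}
\begin{enumerate}[(a)]
\item If \eqref{eq:P} fails at time $s$, then $\Gamma(s,t)=\infty$ for some $t\ge s$.
\item If \eqref{eq:P} holds at time $t$, then every step with $x_t\in\cC_t$, $y_t=0$ and $x_{t+1}\in\cV_{t+1}$ satisfies $\Pi_{t+1}x_{t+1}=\Phi_tx_t$ and $z_t=H_tx_t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:const}
Suppose that \eqref{eq:P} holds for all $t$. For each $t$ there are finite numbers $\kappa_t,\mu_t\ge1$, which we take as small as possible, with the following properties.
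\begin{enumerate}[(a)]
\item Every trajectory with $x_t\in\cC_t$ satisfies
\begin{equation}\label{eq:kappa}
\|\Pi_{t+1}x_{t+1}-\Phi_tx_t\|+\|z_t-H_tx_t\|\le\kappa_t\max_{t\le j\le t+\ell_{t+1}}\|y_j\|.
\end{equation}
\item Every $\xi\in\cZ_t$ can be reached at time $t$ from $x_{t-\ell_t}=0$, with $\|y_j\|\le\mu_t\|\xi\|$ for $t-\ell_t\le j<t$.
\item Every $\xi\in\cZ_t$ satisfies $\|\xi\|\le\mu_t\max_{t\le j<t+\ell_t}\|H_j\Phi(j,t)\xi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix A.
\end{proof}

The next lemma bounds the impact from both sides. Its lower bound superposes many small attacks, and takes the place of the Jordan-chain constructions of \cite{SCH}.

\begin{lemma}\label{lm:impact}
Suppose that \eqref{eq:P} holds for all times, and let $s\le t$. If $t+d\ge r+\ell_{r+1}$ for all $r\in[s,t]$, then
\begin{equation}\label{eq:upper}
\Gamma_d(s,t)\le\kappa_t+\|H_t\|\sum_{r=s}^{t-1}\kappa_r\|\Phi(t,r+1)\|.
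\end{equation}
If $K$ is a positive integer and $J\subset\{r:\ell_r\le K,\ \mu_r\le K\}$, then
\begin{equation}\label{eq:lower}
\sum_{r\in J\cap[s+K,t]}\|\Phi(t,r)\|\le nK^2\mu_t\max_{t\le j<t+\ell_t}\Gamma(s,j).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lm:datko}
Let $J\subset\Z$ and $R\ge1$, and suppose that $\sum_{r\in J,\,r\le t}\|\Phi(t,r)\|\le R$ for all $t\in J$. If $s,t\in J$ and $[s,t]$ contains at least $2R^2$ points of $J$, then $\|\Phi(t,s)\|\le\frac12$.
\end{lemma}

\begin{proof}
For $r\in J\cap[s,t]$ we have $\|\Phi(t,s)\|\le\|\Phi(t,r)\|\,\|\Phi(r,s)\|\le R\|\Phi(t,r)\|$. Sum over $r$.
\end{proof}

For a constant schedule $\ell_t\le n$. The following lemma replaces this bound.

\begin{lemma}\label{lm:horizon}
In class (R), $L=\sup_t\ell_t$ is finite. In class (A), $\ell_t=o(|t|)$ a.s. In class (Q), $\ell_t$ is a.s.\ bounded by a constant.
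\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\section{Attack Detection}\label{sec:Det}

This section treats class (R), for which detectability has the same meaning as in \cite{SCH}.

\subsection{Characterization of Vulnerability}

By Lemma~\ref{lm:horizon}, $\Phi_t$ takes finitely many values. We may therefore define
\begin{equation}
\lambda=\lim_{N\to\infty}\frac1N\log\max_t\|\Phi(t+N,t)\|,\qquad
S_N=1+\max_t\sum_{j=0}^N\|\Phi(t,t-j)\|.
\end{equation}
The limit exists in $[-\infty,\infty)$ by submultiplicativity.

\begin{theorem}\label{thm:R}
Let the schedule be in class (R). The system \eqref{eq:sys} is vulnerable if and only if one or both of the following hold:
\begin{enumerate}[(i)]
\item the inclusion \eqref{eq:P} fails for some $t$;
\item $\lambda\ge0$.
\end{enumerate}
If (i) does not hold, there is a $c>0$ such that, for all $N\ge0$,
\begin{equation}\label{eq:order}
c^{-1}S_N\ \le\ 1+\sup_t\Gamma(t-N,t)\ \le\ 1+\sup_t\Gamma_L(t-N,t)\ \le\ cS_N .
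\end{equation}
If the system is detectable, then $\sup_{s\le t}\Gamma_L(s,t)<\infty$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Under (i), some attack changes $z$ and leaves $y$ identically zero. Under (ii) alone, the attacker must build up the impact gradually, and \eqref{eq:order} says how fast this can be done. It also says that hiding for only $L$ further steps, instead of forever, does not change the order of the impact.

\begin{remark}
For a constant schedule, $\lambda=\log\rho$, where $\rho$ is the spectral radius of the single matrix $\Phi_0$. Our condition (i) merges the first two conditions of \cite[Theorem 1]{SCH}. Our condition (ii) replaces the third, which quantifies over all friends of $\cV$. Let $\nu$ be the size of the largest Jordan block of $\Phi_0$ with an eigenvalue of modulus $\rho$. If (i) does not hold, \eqref{eq:order} shows that the impact has exact order $N^{\nu}$ when $\rho=1$, and $N^{\nu-1}\rho^N$ when $\rho>1$.
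\end{remark}

Call a sequence $(\omega_t)_{t\in\Z}$ over a finite set of labels \emph{recurrent} if each of its words occurs at arbitrarily late times. If $\omega$ is uniformly recurrent, Theorem~\ref{thm:R} applies to every system in which $\sigma_t$ is a function of $\omega_t$. No other recurrent sequence has this property.

\begin{proposition}\label{pr:sharpR}
Let $\omega$ be recurrent but not uniformly recurrent. There is a stable time-invariant plant, in which $\omega_t$ determines the sensors read at time $t$, such that \eqref{eq:P} holds and $\Phi_t=0$ for all $t$, and yet the system is vulnerable.
\end{proposition}

\begin{proof}
See Appendix D.
\end{proof}

\subsection{Assuring Attack Detectability}\label{sec:assure}

Suppose that the words of each length can be listed. Increase $N\ge1$ until
\begin{equation}\label{eq:stop}
\cC_t^{N+1}=\cC_t^N,\qquad \cV_t^{N+1}=\cV_t^N,\qquad \cU_t^{N+1}=\cU_t^N\qquad\text{for all }t.
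\end{equation}
This is a test on the words of length $N+1$. By induction in \eqref{eq:rec}, it implies $\ell_t\le N$ for all $t$, so the search stops at $N=L$. Condition (i) is then a finite set of rank tests. Moreover, $\lambda<0$ if and only if $\max_t\|\Phi(t+N,t)\|\le\frac12$ for some $N\ge1$. Every detectable system in class (R) thus has a finite certificate. The certificate also protects against changes in the schedule.

\begin{proposition}\label{pr:robust}
Let $\sigma$ be in class (R) and detectable. There are $W$ and $\delta$ such that $\Gamma_L(s,t)\le\delta$ for all $s\le t$ and for every schedule, recurrent or not, whose words of length $W$ all occur in $\sigma$.
\end{proposition}

\begin{proof}
Choose $N\ge1$ with $\max_t\|\Phi(t+N,t)\|\le\frac12$, and put $W=N+3L+1$. The new schedule satisfies \eqref{eq:stop} at $L$, so its horizons are at most $L$. Its matrices $\Phi_t,H_t$, its constants $\kappa_t$, and the validity of \eqref{eq:P} are therefore the same functions of the word on $[t-L,t+2L]$ as for $\sigma$. Its products of length $N$ have norm at most $\frac12$, and \eqref{eq:upper} gives a uniform bound.
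\end{proof}

\subsection{Attack Detection under Bounded Uncertainties}\label{sec:noise}

By linearity, noise adds to $y$ and $z$ terms $y^w$ and $z^w$ that do not depend on the attack. Suppose that $\|y^w_t\|\le\epsilon_0$ and $\|z^w_t\|\le\delta_0$ for all $t$, with $\epsilon_0>0$. Such bounds exist for bounded noise and an exponentially stable plant. Raise an alarm when $\|y_t+y_t^w\|>\epsilon_0$.

\begin{corollary}
Let the system be in class (R) and detectable, and put $\gamma=\sup_{t\ge0}\Gamma_L(0,t)<\infty$. There is no false alarm. If $\|z_t+z^w_t\|>\delta_0+2\gamma\epsilon_0$, an alarm is raised no later than $t+L$.
\end{corollary}

\begin{proof}
Without an attack, $y=0$. If there is no alarm up to $t+L$, then $\|y_j\|\le2\epsilon_0$ for $j\le t+L$, and so $\|z_t\|\le2\gamma\epsilon_0$.
\end{proof}

\section{Attack Detection under Random and Incommensurate Sampling}\label{sec:Ran}

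We turn to classes (A) and (Q), in which $\Phi_t$ and $\kappa_t$ may be unbounded.

\subsection{Characterization of Detectability in Probability}

The relevant exponent is now
\begin{equation}
\Lambda=\limsup_{N\to\infty}\frac1N\log\|\Phi(0,-N)\|.
\end{equation}

\begin{theorem}\label{thm:E}
Let the schedule be in class (A) or (Q). Then $\Lambda$ is a.s.\ constant. The system fails to be detectable in probability if and only if one or both of the following hold:
\begin{enumerate}[(i)]
\item the inclusion \eqref{eq:P} fails at $t=0$ with positive probability;
\item $\Lambda\ge0$.
\end{enumerate}
If neither holds, then for every $\varepsilon>0$ there are finite $\delta$ and $d$ with $\Prob(\Gamma_d(0,t)>\delta)\le\varepsilon$ for all $t\ge0$.
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

Algebraicity and analyticity exclude a third way to attack, which has no periodic counterpart. An attacker may wait for a rare word on which the measurement equations are nearly singular, and gain more there than the stable zero dynamics removes afterwards.

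\begin{proposition}\label{pr:sharpA}
There is a stable time-invariant plant with real entries, four states and two vector sensors, one of which is selected at each time by an independent fair coin, such that neither condition of Theorem~\ref{thm:E} holds, and yet $\Gamma(-\infty,0)=\infty$ a.s.
\end{proposition}

\begin{proof}
See Appendix D.
\end{proof}

\subsection{Incommensurate Hold and Sampling Periods}

Consider
\begin{equation}\label{eq:ct}
\dot x=A_cx+B_cu,\qquad y^c=C_cx+D_cu,\qquad z^c=E_cx+F_cu,
\end{equation}
where $u(\tau)=a_t\in\R^m$ for $\tau\in[t,t+1)$. The monitor reads $y^c$ at the times $\theta+jh$, $j\in\Z$. Let $y_t$ stack the samples taken in $[t,t+1)$, padded with zeros. The function $z^c(t+\cdot)$ on $[0,1)$ lies in a fixed finite-dimensional space. We let $z_t$ be its coordinate vector, so that intersample behavior is included. If $h$ is irrational and $\theta$ is uniform on $[0,h)$, the schedule is in class (Q).

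Let $g(\tau)=D_c+C_c\int_0^\tau e^{A_cs}B_c\,ds$ be the step response of $y^c$, and let $g_z$ be that of $z^c$. Both are regarded as analytic functions on $\R$. For $q\ge1$, put
\[
G_q(\tau)=[\,g(\tau)\ \ g(\tau+1)\ \cdots\ g(\tau+q-1)\,],\qquad r_q=\max_\tau\operatorname{rank}G_q(\tau).
\]

\begin{theorem}\label{thm:I}
Let $A_c$ be Hurwitz, $g_z\not\equiv0$, $h>0$ irrational, and $\theta$ uniform on $[0,h)$.
\begin{enumerate}[(a)]
\item If $r_q=qm$ and $h<q$, the system is detectable in probability if and only if the static gains satisfy
\begin{equation}\label{eq:dc}
\ker g(\infty)\subset\ker g_z(\infty).
\end{equation}
\item If $r_{q+1}=r_q$ and $h>q$, the system is not detectable in probability.
\end{enumerate}
In particular, the system is detectable in probability if and only if $h<q$ and \eqref{eq:dc} holds, in each of the following cases:
\begin{itemize}
\item $g$ is square, $\det g\not\equiv0$, and $q=1$;
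\item $m=1$, $g\not\equiv0$, and $q=\max_ir_i$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix F.
\end{proof}

The proof of (a) shows that, for all but countably many phases, an input that hides from every sample must become constant after a bounded time. This is why only the static gains matter.

\begin{remark}
Part (b) is an irrational counterpart of the input-redundancy attack of \cite{KPSE}. For square plants with $\det g\not\equiv0$, part (a) allows any irrational oversampling ratio above $1$. By comparison, \cite{NHV} uses an integer ratio, for which $n+1$ suffices under its assumptions. The closest mathematical result we know is \cite[Theorem 1.2]{BKL}, a Gabor frame theorem at irrational density that requires a scalar exponential sum to have no positive zero. Part (a) has no such requirement. Its conclusion, however, holds in probability, whereas the conclusions of \cite{NHV,BKL} are deterministic.
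\end{remark}

\section{Illustrative Examples}\label{sec:Ex}

\emph{A shared channel.} Let $x_{t+1}=a_t$ and $z_t=x_t$. Two sensors, $a_t-3x_t$ and $a_t-x_t/2$, share one channel. Fix $0<\alpha<1$. The first sensor is read when $\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor=1$, and the second is read otherwise.

Here $\cC_t=\cV_t=\R$, $\cU_t=\{0\}$, $L=1$, and \eqref{eq:P} holds. We have $\Phi_t\in\{3,\frac12\}$, and $\Phi(t+N,t)$ is within a factor $6$ of $(6^\alpha/2)^N$. By Theorem~\ref{thm:R}, the system is detectable if and only if $\alpha<\log2/\log6$. The threshold is irrational, so no periodic schedule attains it. At the threshold the impact has exact order $N$. By Theorem~\ref{thm:E}, the same inequality decides detectability in probability for every stationary ergodic schedule that reads the first sensor with frequency $\alpha$.

\emph{An unmanned aircraft.} Take one horizontal axis under state feedback with the guidance gains used in \cite{SCH}:
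\[
\ddot p+7.24\,\dot p+9.89\,p=u,\qquad z^c=p .
\]
The attack $u$ enters the acceleration command and is held for $0.1$ s, which we take as the time unit. A secure off-board sensor reports every $0.1h$ s. The step response $g_1$ of the position is positive for $\tau>0$, has a double zero at $0$, and has a nonzero limit.

Suppose first that the sensor reports the position and that $h=1$. With $\zeta$ denoting the unit delay, the transfer function from the attack to the samples is
\[
g_1(\theta)+\sum_{k\ge1}\bigl(g_1(\theta+k)-g_1(\theta+k-1)\bigr)\zeta^k .
\]
At $\theta=0$ it has a simple zero at $\zeta=0$. For small $\theta>0$ this zero moves to a real $\zeta_0$ with $0<|\zeta_0|<1$. The attack $a_t=\zeta_0^{-t}$ then gives bounded $y$ and unbounded $z$, so the system is vulnerable on an interval of phases. By Theorem~\ref{thm:I}, it is nevertheless detectable in probability for every irrational $h<1$, however close to $1$.

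If the sensor also reports the velocity, then $\det G_2(\tau)$ is a nonzero multiple of
\[
g_1(\tau)\dot g_1(\tau+1)-\dot g_1(\tau)g_1(\tau+1),
\]
which is nonzero for small $\tau>0$. Hence $q=2$. For irrational $h$, the system is then detectable in probability exactly when $h<2$.

\section{Conclusion}\label{sec:Con}

We have extended the characterization of vulnerability in \cite{SCH} from periodic schedules to all finite-valued uniformly recurrent ones, together with the order of the impact and a bound on the detection delay. We have also characterized detectability in probability for algebraic ergodic and piecewise analytic quasi-periodic schedules, and evaluated the criterion for two families of stable plants with incommensurate clocks. We have not given a terminating test for $\lambda\ge0$, or a closed form for all multivariable plants. Attack identification without a frame period is also left open.

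\section*{Appendix A}

\emph{Proof of Lemma~\ref{lm:step}.} For (a), take $a$ in the left side of \eqref{eq:P} but not in the right side. Start from $x_s=0$, apply $a_s=a$, and then use $a_j=M_jx_j$. This gives $y\equiv0$. Either $z_s=F_sa\ne0$, or $x_{s+1}\notin\cU_{s+1}$ and some later $z_t$ is nonzero. Scaling the attack gives the claim.

For (b), the hypotheses give $x_t\in\cC_t\cap\cV_t$. Write $x_t=\xi+u$ with $\xi=\Pi_tx_t$ and $u\in\cC_t\cap\cU_t$. Choose an input $\bar a$ that gives zero $y$ and $z$ from $u$ and leads to some $u^+\in\cU_{t+1}$. Then $a=a_t-M_t\xi-\bar a$ satisfies
\[
D_ta=0,\qquad B_ta=x_{t+1}-(A_t+B_tM_t)\xi-u^+\in\cV_{t+1}.
\]
By \eqref{eq:P}, $F_ta=0$ and $B_ta\in\cU_{t+1}$. Hence $z_t=H_t\xi=H_tx_t$. Also $x_{t+1}-(A_t+B_tM_t)\xi$ lies in $\cU_{t+1}\cap\cC_{t+1}$, which $\Pi_{t+1}$ annihilates. \qed

\medskip
\emph{Proof of Lemma~\ref{lm:const}.} The left side of \eqref{eq:kappa} and the maximum on its right are seminorms on the finite-dimensional space of vectors $(x_t,a_t,\dots,a_{t+\ell_{t+1}})$ with $x_t\in\cC_t$. If the maximum vanishes, then $y_t=0$ and $x_{t+1}\in\cV_{t+1}^{\ell_{t+1}}=\cV_{t+1}$. The left side then vanishes by Lemma~\ref{lm:step}(b). This proves (a).

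Part (b) holds because $\cZ_t\subset\cC_t^{\ell_t}$, and the inputs can be chosen linearly in $\xi$.

For (c), start from $x_t=\xi$ and use $a_j=M_jx_j$. By Lemma~\ref{lm:step}(b),
\begin{equation}\label{eq:free}
y_j=0,\qquad \Pi_jx_j=\Phi(j,t)\xi,\qquad z_j=H_j\Phi(j,t)\xi\qquad(j\ge t).
\end{equation}
If $z_j=0$ for $t\le j<t+\ell_t$, then $\xi\in\cC_t\cap\cU_t$, so $\xi=0$. The maximum in (c) is therefore a norm on $\cZ_t$. \qed

\medskip
\emph{Proof of Lemma~\ref{lm:impact}.} Take an attack admissible for $\Gamma_d(s,t)$. Its states lie in $\cC_r$. By \eqref{eq:kappa}, the vectors $\xi_r=\Pi_rx_r$ satisfy $\xi_{r+1}=\Phi_r\xi_r+e_r$, with $e_r\in\cZ_{r+1}$ and $\|e_r\|\le\kappa_r$ for $s\le r<t$. Also $\xi_s=0$ and $\|z_t-H_t\xi_t\|\le\kappa_t$. Solving the recursion gives \eqref{eq:upper}.

For \eqref{eq:lower}, let $r$ range over $J\cap[s+K,t]$. The norm of a matrix is at most the sum of the norms of its rows. Hence some coordinate vector $e$ satisfies
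\[
\sum_r\|\Phi(t,r)'e\|\ge\frac1n\sum_r\|\Phi(t,r)\|.
\]
Let $v_r\in\cZ_r$ be the unit vector along $\Phi(t,r)'e$, or zero if that vector vanishes. Then $\xi=\sum_r\Phi(t,r)v_r\in\cZ_t$ satisfies $\|\xi\|\ge e'\xi\ge\frac1n\sum_r\|\Phi(t,r)\|$.

For each $r$, consider the attack that is idle on $[s,r-\ell_r)$, reaches $v_r$ at time $r$ as in Lemma~\ref{lm:const}(b), and then uses $a_j=M_jx_j$. Its output $y$ is supported in $[r-K,r)$ and is bounded by $K$. The sum of these attacks therefore has $\|y_j\|\le K^2$ for all $j$. By \eqref{eq:free}, it has $z_j=H_j\Phi(j,t)\xi$ for $j\ge t$. Thus $\|H_j\Phi(j,t)\xi\|\le K^2\Gamma(s,j)$, and Lemma~\ref{lm:const}(c) gives \eqref{eq:lower}. \qed

\section*{Appendix B}

\emph{Proof of Lemma~\ref{lm:horizon}.} The subspace $\cV_t^N$ depends only on the word $\sigma_t\cdots\sigma_{t+N-1}$. In class (R), choose among all words of the schedule one that minimizes its dimension. Let $N$ be the length of this word. If the word starts at time $r$, no extension can lower the dimension, so $\cV_r^N=\cV_r$. By \eqref{eq:rec},
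\[
\cV_t^{N+r-t}=\cV_t\qquad\text{for all }t\le r.
\]
The same argument applies to $\cU_t$. For $\cC_t$, maximize the dimension and use an occurrence that ends before $t$. Hence $\ell_t$ is at most a constant plus the largest distance from $t$ to the next or previous occurrence of one of three fixed words. In class (R) these distances are bounded.

In class (A), choose the three words among those of positive probability. Almost surely no word of probability zero occurs, so the argument still applies. By the ergodic theorem, the occurrences of each chosen word have a positive limiting frequency in both time directions. Their gaps near $t$ are therefore $o(|t|)$.

In class (Q), fix $N$. Up to a null set, the cube splits into finitely many open polytopes on which $\sigma_0,\dots,\sigma_{N-1}$ are analytic in $\theta$. Write the first $N$ outputs as $\mathcal Ox_0+\mathcal Ga$. Then
\[
\dim\cV_0^N=n-\operatorname{rank}[\mathcal O\ \ \mathcal G]+\operatorname{rank}\mathcal G,
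\]
which is constant almost everywhere on each polytope. Choose $N$ and a polytope $O$ that minimize this constant. Then $\cV_0^N=\cV_0$ almost everywhere on $O$. The rotation is minimal, so its orbits visit $O$ with uniformly bounded gaps. The subspaces $\cU_t$ and $\cC_t$ are handled in the same way, and the proof ends as for class (R). \qed

\section*{Appendix C}

\emph{Proof of Theorem~\ref{thm:R}.} By Lemma~\ref{lm:horizon}, the word $\sigma_{t-L}\cdots\sigma_{t+2L}$ determines $\ell_t$, $\Phi_t$, $H_t$ and the validity of \eqref{eq:P} at $t$. If (i) holds, uniform recurrence makes \eqref{eq:P} fail at some $s\ge0$. The system is then vulnerable by Lemma~\ref{lm:step}(a).

Suppose that (i) does not hold. The same word then determines $\kappa_t$ and $\mu_t$. Some integer $K$ therefore bounds $\ell_t$, $\kappa_t$, $\mu_t$, $\|\Phi_t\|$ and $\|H_t\|$ for all $t$. By \eqref{eq:upper},
\[
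\Gamma_L(t-N,t)\le K+K^2S_N .
\]
This gives the last inequality in \eqref{eq:order}, and the middle one is immediate.

The sum defining $S_N$ depends on a finite word around $t$. By recurrence, its maximum is attained at some $t\ge N+K$. Apply \eqref{eq:lower} with $J=\Z$ and $s=t-N-K\ge0$:
\begin{equation}\label{eq:SN}
S_N-1\le nK^3\max_{t\le j<t+K}\Gamma(s,j).
\end{equation}
For these $j$ we have $\Gamma(s,j)\le\Gamma(j-N-2K,j)$. Also $S_{N+1}\le(K+1)S_N$, because $\|\Phi_t\|\le K$. These facts give the first inequality in \eqref{eq:order} for all horizons at least $2K$. Enlarging $c$ covers the shorter horizons.

Since $s\ge0$, \eqref{eq:SN} also shows that $S_N$ is bounded when the system is detectable. In that case Lemma~\ref{lm:datko}, with $J=\Z$, gives an $N$ with $\max_t\|\Phi(t+N,t)\|\le\frac12$. Hence $\lambda<0$.

Conversely, $\lambda<0$ makes $S_N$ bounded. By \eqref{eq:order}, $\sup_{s\le t}\Gamma_L(s,t)<\infty$, and the system is detectable. \qed

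\section*{Appendix D}

\emph{Proof of Proposition~\ref{pr:sharpR}.} There is a word $w_0\cdots w_{N-1}$ of $\omega$ that is missing from arbitrarily long blocks. By recurrence, both this word and such blocks occur at arbitrarily late times.

Take the state $x=(\zeta^0,\dots,\zeta^{N-1})$, with $x_{t+1}=a_t$ and $z_t=\zeta^0_t$, and put $\zeta^N\equiv0$. One sensor measures $\zeta^0_{t+1}-\zeta^0_t$ and is always read. For $0\le i<N$, sensor $i$ measures $\zeta^{i+1}_{t+1}-\zeta^i_t$ and is read when $\omega_t=w_i$. All these measurements are linear in $(x_t,a_t)$.

If $y$ vanishes from time $t$ on, then $\zeta^0$ is constant. At the start $r$ of the next occurrence of the word, $\zeta^0_r=\zeta^1_{r+1}=\dots=\zeta^N_{r+N}=0$. Hence $\cV_t=\cU_t$. Since $F_t=0$, \eqref{eq:P} holds, and $\Phi_t=0$.

Now take a long interval of positive times at which no occurrence of the word starts. Let $\zeta^0$ be a tent function of slope $\pm1$ supported there. For $1\le i\le N$, put $\zeta^i_{t+i}=\zeta^0_t$ if $\omega_t\cdots\omega_{t+i-1}=w_0\cdots w_{i-1}$, and put $\zeta^i_{t+i}=0$ otherwise. This is consistent with $\zeta^N\equiv0$ and $x_0=0$. Every numbered sensor gives zero whenever it is read, so $\|y_t\|\le1$. The tent can be made arbitrarily high. \qed

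\medskip
\emph{Proof of Proposition~\ref{pr:sharpA}.} Choose $\phi$ with $\phi/\pi$ irrational and $|\cos N\phi|<2^{-4^N}$ for infinitely many $N$. Such numbers exist by Baire's theorem. Identify $\R^2$ with $\mathbb C$, and let
\[
\eta_{t+1}=a_t,\qquad \zeta_{t+1}=\tfrac12\zeta_t+\eta_t,\qquad z_t=\zeta_t .
\]
When the coin shows $0$, let $y_t=\eta_{t+1}-e^{\mathrm i\phi}\eta_t$. When it shows $1$, let $y_t$ consist of the real part of $\eta_t$ and the imaginary part of $\eta_{t+1}$.

Suppose that $y$ vanishes from time $s$ on. If the word $10^N1$ starts at $r\ge s$, then $\eta_{r+1}$ is real and $\eta_{r+1}\cos N\phi=0$. Thus $\eta_{r+1}=0$. It follows that $|\eta|$ is constant up to the first $1$ and that $\eta$ is zero afterwards. If $x_s=0$, the whole trajectory is zero, so \eqref{eq:P} holds. In general the state stays below a constant times $\|x_s\|$ until the first $1$, and then decays by a factor $\frac12$ at each step. The wait for that $1$ is a.s.\ $o(|s|)$, so \eqref{eq:free} gives $\Lambda\le-\log2$.

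Now let $N$ be one of the exceptional integers. The interval $[-3^N,-1]$ contains $\lfloor3^N/(N+2)\rfloor$ disjoint blocks of length $N+2$. With probability tending to $1$, one of them is $10^N1$. Say that it starts at $r$. Put $\eta_{r+1+j}=e^{\mathrm ij\phi}/\cos N\phi$ for $0\le j\le N$, and $\eta=0$ elsewhere. Then $y_{r+N+1}=(1,0)$, and all other outputs vanish. With $v=e^{-\mathrm i\phi}/2$,
\[
|\zeta_{r+N+2}|=\frac{|1-v^{N+1}|}{|1-v|\,|\cos N\phi|}\ge\tfrac13\,2^{4^N},
\qquad\text{so}\qquad |z_0|\ge\tfrac13\,2^{4^N-3^N}.
\]
Letting $N\to\infty$ gives $\Gamma(-\infty,0)=\infty$ a.s. \qed

\section*{Appendix E}

\emph{Proof of Theorem~\ref{thm:E}.} Let $\Lambda_t=\limsup_N N^{-1}\log\|\Phi(t,t-N)\|$. Since $\Phi(t+1,s)=\Phi_t\Phi(t,s)$, we have $\Lambda_{t+1}\le\Lambda_t$. The two variables have the same law, so they are a.s.\ equal. By ergodicity, $\Lambda$ is a.s.\ constant.

If (i) holds, Lemma~\ref{lm:step}(a) gives a fixed $t$ with $\Prob(\Gamma(0,t)=\infty)>0$. The system is then not detectable in probability. From now on we assume that \eqref{eq:P} holds a.s.\ for all $t$. The letter $c$ denotes deterministic constants, at least $1$, that may change from line to line.

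\medskip
\emph{Step 1: window matrices.} For $r\le s\le t$, let $T(r,s,t)$ be the matrix of the map
\[
(x_r,\dots,x_{t+1},a_r,\dots,a_t)\mapsto
\bigl(x_r,\ (x_{j+1}-A_jx_j-B_ja_j)_{r\le j\le t},\ (C_jx_j+D_ja_j)_{s\le j\le t}\bigr).
\]
The schedule is a.s.\ bounded, so $\|T(r,s,t)\|\le c$ for all windows.

Let $\xi\in\cZ_s$ and $T=T(s,s,t+\ell_t)$. The equation $Tv=(\xi,0,0)$ is solvable, and so has a solution of norm at most $\|T^\dagger\|\|\xi\|$. This solution has $x_t\in\cV_t$, hence $x_j\in\cC_j\cap\cV_j$ for $s\le j\le t$. Lemma~\ref{lm:step}(b) gives $\Phi(t,s)\xi=\Pi_tx_t$, and also $H_s\xi=z_s$ if $t>s$. Therefore
\begin{equation}\label{eq:w1}
\|\Phi(t,s)\|\le\|T(s,s,t+\ell_t)^\dagger\|,\qquad
\|H_s\|\le c\,\|T(s,s,s+1+\ell_{s+1})^\dagger\|.
\end{equation}

Next let $T=T(s-\ell_s,s,s+\ell_{s+1})$. A trajectory with $x_s\in\cC_s$ extends backwards to a vector $v$ with $Tv=(0,0,y)$. The left side of \eqref{eq:kappa} is a seminorm in $v$, and it vanishes on $\ker T$. Its value at $v$ thus equals its value at $T^\dagger(0,0,y)$. Hence
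\begin{equation}\label{eq:w2}
\kappa_s\le c\,(1+\|\Phi_s\|+\|H_s\|)(1+\ell_{s+1})\bigl(1+\|T(s-\ell_s,s,s+\ell_{s+1})^\dagger\|\bigr).
\end{equation}

Finally, let $\Delta$ be a nonzero minor of order $\rho=\operatorname{rank}T$ of any window matrix $T$. The product of the nonzero singular values of $T$ is at least $|\Delta|$, so
\begin{equation}\label{eq:minor}
\|T^\dagger\|\le c^{\rho}/|\Delta| .
\end{equation}

\emph{Step 2: subexponential bounds.} We claim that a.s., as $s\to-\infty$,
\begin{equation}\label{eq:temp}
\log\kappa_s=o(|s|),\qquad
\log^+\|\Phi(t_s,s)\|=o(|s|)\quad\text{whenever }0\le t_s-s=o(|s|).
\end{equation}

In class (A), the entries lie in a number field of some degree $e$. Some positive integer $b$ turns all of them into algebraic integers. Each row of $T$ has at most $n+m+1$ nonzero entries, taken from a fixed finite set. By Hadamard's inequality, each of the $e$ conjugates of $b^\rho\Delta$ has modulus at most $c^\rho$. Their product is a nonzero integer, so $|\Delta|\ge b^{-\rho}c^{-(e-1)\rho}$. Since $\rho\le c(t-r+1)$, \eqref{eq:minor} gives
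\[
\log\|T(r,s,t)^\dagger\|\le c(t-r+1).
\]
Now \eqref{eq:temp} follows from \eqref{eq:w1}, \eqref{eq:w2} and Lemma~\ref{lm:horizon}.

In class (Q), fix a window. The cube splits into finitely many convex polytopes, on each of which $T$ extends analytically past the boundary. On each polytope, choose a minor $\Delta$ of largest order that is not identically zero. It may be used in \eqref{eq:minor} almost everywhere. By Weierstrass preparation, the logarithm of the modulus of a nonzero real analytic function is locally integrable. Thus $\log^+\|T^\dagger\|$ is integrable.

The horizons are bounded, so only finitely many windows enter the bounds for $\|\Phi_0\|$ and $\kappa_0$. Hence $\log^+\|\Phi_0\|$ and $\log\kappa_0$ are integrable. By the ergodic theorem, the averages of $\log^+\|\Phi_r\|+\log\kappa_r$ over $[s,0]$ converge to a finite limit. Their sums over $[s,t_s]$ are therefore $o(|s|)$, which proves \eqref{eq:temp}.

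\medskip
\emph{Step 3: $\Lambda<0$ is sufficient.} By Lemma~\ref{lm:horizon}, $d_0=\sup_{r\le0}(r+\ell_{r+1})$ is a.s.\ finite. By \eqref{eq:upper} and \eqref{eq:temp},
\[
\Gamma_{d_0}(-\infty,0)\le X:=\kappa_0+\|H_0\|\sum_{r<0}\kappa_r\|\Phi(0,r+1)\|<\infty\quad\text{a.s.}
\]
Choose $d$ and $\delta$ with $\Prob(d_0>d)+\Prob(X>\delta)\le\varepsilon$. Stationarity gives $\Prob(\Gamma_d(0,t)>\delta)\le\varepsilon$ for all $t\ge0$. Since $\Gamma\le\Gamma_d$, the system is detectable in probability.

\medskip
\emph{Step 4: $\Lambda<0$ is necessary.} Suppose that the system is detectable in probability. Then a.s.\ $\Gamma(-\infty,j)<\infty$ for all $j$. Choose an integer $K$ such that $J_0=\{r:\ell_r\le K,\ \mu_r\le K\}$ contains $0$ with positive probability. Letting $s\to-\infty$ in \eqref{eq:lower} shows that the stationary sequence
\[
f_t=\sum_{r\in J_0,\ r\le t}\|\Phi(t,r)\|
\]
is a.s.\ finite. Choose $R\ge1$ such that $J=\{t\in J_0:f_t\le R\}$ satisfies $p=\Prob(0\in J)>0$.

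Let $N=\lceil2R^2\rceil$, and let $u_0>u_1>\cdots$ list every $N$th point of $J\cap(-\infty,0]$. The ergodic theorem gives $|u_k|\sim kN/p$. Lemma~\ref{lm:datko} gives $\|\Phi(u_k,u_{k+1})\|\le\frac12$. For $u_{k+1}<s\le u_k$, it follows that
\[
\|\Phi(0,s)\|\le\|\Phi(0,u_0)\|\;2^{-k}\;\|\Phi(u_k,s)\|.
\]
Since $u_k-s=o(|s|)$, the last factor is at most $e^{o(|s|)}$ by \eqref{eq:temp}. Hence $\Lambda\le-(p/N)\log2<0$. \qed

\section*{Appendix F}

\emph{Proof of Theorem~\ref{thm:I}.} Let $b_k=a_k-a_{k-1}$ be the jump of the input at the integer $k$. For an attack that starts from rest, $y^c(\tau)=\sum_{k\le\tau}g(\tau-k)b_k$, and likewise for $z^c$. An analytic matrix function on $\R$ has its maximal rank outside a discrete set. After discarding countably many $\theta$, we may thus assume that $G_q$ and $G_{q+1}$ have maximal rank at all points $\theta+jh-k$ with $j,k\in\Z$.

\medskip
\emph{Part (b).} At these points $\tau$ we have
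\[
\im G_q(\tau)=\im G_{q+1}(\tau)\supset\im G_q(\tau+1).
\]
By induction, $\im g(\tau+i)\subset\im G_q(\tau)$ for all $i\ge0$. The last $q$ jumps seen by a sample can therefore cancel the effect of all earlier jumps on that sample.

Since $h>q$, every interval $(\theta+(j-1)h,\theta+jh]$ contains at least $q$ integers. Infinitely many of those at positive times contain at least $q+1$. Start the attack at the first integer $k$ of such an interval, with a jump $b_k$ for which $g_zb_k\not\equiv0$. Cancel every later sample in the way just described. Then $y\equiv0$, while $z_k\ne0$ by analyticity. So a.s.\ $\Gamma(0,k)=\infty$ for some $k$, and the system is not detectable in probability.

\medskip
\emph{Part (a), necessity.} Suppose that $g(\infty)\bar u=0$ and $g_z(\infty)\bar u\ne0$. Take $b_k=\bar u$ for all $k\ge0$. Since $g(\tau)\bar u$ decays exponentially, $y^c$ is bounded, while $z^c$ grows linearly. Hence $\Gamma(0,t)\to\infty$ for every $\theta$.

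\medskip
\emph{Part (a), sufficiency.} The main point is to show that a perfectly hidden input eventually stops jumping. We do this by varying the order of jumps and samples while keeping their coefficients fixed.

\medskip
\emph{Step 1: patterns and null sequences.} Put
\[
\mathsf A=\begin{bmatrix}A_c&B_c\\0&0\end{bmatrix},\qquad
\mathsf B_k=e^{-\mathsf Ak}\begin{bmatrix}0\\I\end{bmatrix},\qquad
\mathsf C_j=[\,C_c\ \ D_c\,]\,e^{\mathsf A(\theta+jh)}.
\]
Then $\mathsf C_j\mathsf B_k=g(\theta+jh-k)$. The vector $\eta=e^{-\mathsf A\tau}(x(\tau),u(\tau))$ is constant between integers and jumps by $\mathsf B_kb_k$ at $k$. Sample $j$ equals $\mathsf C_j\eta$.

A \emph{pattern} is a sequence $k_j=\lfloor\varphi+jh\rfloor$, $j\in\Z$, or its left limit $k_j=\lceil\varphi+jh\rceil-1$, for some $\varphi\in\R$. A \emph{null sequence} for a pattern is a solution, on an interval of indices, of
\begin{equation}\label{eq:null}
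\eta_{j+1}=\eta_j+\sum_{k_j<k\le k_{j+1}}\mathsf B_kb_k,\qquad \mathsf C_j\eta_j=0 .
\end{equation}
A trajectory with zero samples gives a null sequence for the pattern $\lfloor\theta+jh\rfloor$. We shall vary $\varphi$ while $\theta$ stays fixed in $\mathsf C_j$.

Since $h<q$, each sum in \eqref{eq:null} has at most $q$ terms. Since $r_q=qm$, the vector $\eta_j$ determines at most one choice of these jumps with $\mathsf C_{j+1}\eta_{j+1}=0$. We call this property \emph{uniqueness}. For $i<j$, it makes $\eta_i\mapsto\eta_j$ a linear map defined on a subspace. Let $W_{i,j}$ be its range.

\medskip
\emph{Step 2: a word of minimal rank.} Consider the words formed by the increments $k_{j+1}-k_j$. As $h$ is irrational, all patterns have the same words, and each word occurs in every sufficiently long one \cite{Lot}.

Multiplying all the vectors $\eta$ by $e^{\mathsf Ak_i}$ shows that $\dim W_{i,j}$ depends only on the word between $i$ and $j$ and on the number $\theta+ih-k_i$. For a fixed word, this dimension is determined by ranks of matrices that are analytic in that number. After discarding countably many more $\theta$, it therefore depends on the word alone, for all patterns at once.

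Choose a word $w$ for which this dimension takes its least value $\varrho$. Choose $L_0$ such that every word of length $L_0$ contains $w$. If $j-i\ge L_0$, then $\dim W_{i,j}\le\varrho$, because the map factors through an occurrence of $w$. Equality holds by minimality. The spaces $W_{i,j}$ are nested in $i$, so they equal a single space $W_j$ for all $i\le j-L_0$.

One step of \eqref{eq:null} maps a subspace of $W_j$ onto $W_{j+1}$. The dimensions of $W_j$ and $W_{j+1}$ agree, so this map is defined on all of $W_j$ and is bijective. Consequently each vector of $W_j$ lies on exactly one two-sided null sequence, and all two-sided null sequences arise in this way. Their restrictions to $[i,j]$ depend only on the pattern on $[i-L_0,j]$.

\medskip
\emph{Step 3: exchanging a jump and a sample.} Suppose that $\varphi+jh=k$ for some integers $j$ and $k$. By irrationality there is only one such pair. The pattern $P^+$ at $\varphi$ and its left limit $P^-$ differ only at the index $j$, where they equal $k$ and $k-1$ respectively. They have the same space $W_{j-1}$. Fix a vector in this space, and compare the two-sided null sequences through it for $P^+$ and $P^-$. They agree up to the index $j-1$.

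The jumps that the $P^-$ sequence uses in the step to $j$, followed by $b_k=0$, solve the corresponding step for $P^+$. By uniqueness, the $P^+$ sequence has $b_k=0$, and the two sequences have the same $\eta_j$.

The jumps that the $P^+$ sequence uses in the next step, preceded by $b_k=0$, solve the next step for $P^-$. By uniqueness again, the sequences agree in that step, and hence in all later steps. Thus $P^+$ and $P^-$ have the same two-sided null sequences, and $b_k=0$ on all of them.

\medskip
\emph{Step 4: two-sided null sequences have no jumps.} Fix $k$. Let $\beta(\varphi)$ be the set of values of $b_k$ over the two-sided null sequences of the pattern $\lfloor\varphi+jh\rfloor$.

For $\varphi$ in a compact interval, Step 2 shows that $\beta(\varphi)$ depends only on a fixed finite set of the integers $k_j$. These are right-continuous step functions of $\varphi$ with finitely many discontinuities. By Step 3, $\beta$ does not change at a discontinuity, so $\beta$ is constant on $\R$. Step 3, with $\varphi=k$ and $j=0$, gives $\beta(k)=\{0\}$. Hence $\beta(\theta)=\{0\}$.

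\medskip
\emph{Step 5: the two conditions of Theorem~\ref{thm:E}.} An attack that starts from rest and has $y\equiv0$ is identically zero, by uniqueness. The left side of \eqref{eq:P} is therefore $\{0\}$, and \eqref{eq:P} holds.

Let $\xi\in\cZ_0$, and consider the trajectory \eqref{eq:free} starting from it. Its null sequence satisfies $\eta_j\in W_j$ for $j\ge L_0$. By uniqueness it agrees from then on with a two-sided null sequence. By Step 4 its input is eventually a constant $\bar u$.

The state then converges exponentially to $\bar x=-A_c^{-1}B_c\bar u$. Since the samples vanish, $g(\infty)\bar u=0$. By \eqref{eq:dc}, also $g_z(\infty)\bar u=0$, so $\bar x\in\cU_t$ for all $t$. The subspace $\cC_t$ does not depend on $t$ and contains the trajectory, so it contains $\bar x$. Hence $\Pi_t\bar x=0$, and
\[
\|\Phi(t,0)\xi\|=\|\Pi_tx_t\|\le\|x_t-\bar x\|.
\]
Applying this to a basis of $\cZ_0$ gives $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|<0$ a.s.

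By Appendix E, $\log^+\|\Phi_0\|$ is integrable. Kingman's theorem \cite{Kin} then shows that both $N^{-1}\log\|\Phi(N,0)\|$ and $N^{-1}\log\|\Phi(0,-N)\|$ converge a.s.\ to $\inf_N N^{-1}\mathbb E\log\|\Phi(N,0)\|$. So $\Lambda<0$, and Theorem~\ref{thm:E} gives detectability in probability.

\medskip
\emph{The two special cases.} If $g$ is square with $\det g\not\equiv0$, then $r_1=r_2=m$. If $m=1$ and $g\not\equiv0$, then $r_1=1$, and $r_i$ increases by $0$ or $1$ at each step. The argument in part (b) shows that once $r_{i+1}=r_i$, the sequence stays constant. Thus $q=\max_ir_i$ satisfies $r_q=r_{q+1}=q$. In both cases, (a) and (b) together cover every irrational $h>0$. \qed

\end{document}
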